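# Limits on Wavelet Based Estimation of Intermittent $1/f$ Noise in White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers a $1/f^\gamma$ process with uncorrelated wavelet coefficients, observed at ever finer scales in independent Gaussian white noise of fixed variance. Ninness reported that maximum likelihood is consistent for $\gamma\in(0,1)$, with variance $N^{-(1-\gamma)}$ up to logarithms. When the normalised coefficients have a parameter-free law, that range and exponent are shown to be a ceiling for all estimators, while estimators based on the scale energies stop at $\gamma=1/2$.

The ceiling is nevertheless reached by intermittent processes. Let the coefficients be conditionally Gaussian, with variances forming a cascade whose positive multiplier $W$ has mean one, moments of all real orders, and $\mathbf EW\log_2W\le1$. There is then an explicit threshold $\gamma_*\in[1/2,1]$ above which the law of the data is equivalent to that of the noise. Below it, the local minimax mean-square error is $N^{-\kappa(\gamma)+o(1)}$, where $\kappa$ is a truncated Legendre transform. One estimator attains this without knowing the law of $W$.

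## 1 Introduction

Wornell [18] represents $1/f^\gamma$ noise by a wavelet series whose coefficients are uncorrelated and have variance proportional to $2^{-\gamma m}$ at scale $m$. By treating them as independent and Gaussian, Wornell and Oppenheim [19] obtained a fast maximum likelihood (ML) estimator of $\gamma$ from noisy data.

Ninness [15] analysed this estimator as finer scales are added. He reported consistency for $\gamma\in(0,1)$ with variance exponent $1-\gamma$, and suggested that these findings reflect the difficulty of the problem for any method.

The purpose of this paper is to find out how far that suggestion holds. One correction is needed first. The condition derived in [15] is $2\lambda^2>1$ with $\lambda=2^{-\gamma}$, and this means $\gamma<1/2$ rather than $\gamma<1$. For independent Gaussian coefficients, Kakutani's theorem [12] rules out consistency above $1/2$.

Wornell's representation, however, asks only for uncorrelated coefficients. In many signals they are far from independent, because large values persist across scales [2, 17]. This intermittency leaves the covariance unchanged, but it turns out to change both the range of estimable exponents and the optimal rate.

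In §4 the range and exponent of [15] are shown to bound what is possible for any fixed law of the normalised coefficients. In §5 the threshold and the optimal exponent are determined for multiplicative cascades satisfying the moment conditions (2) below. For each $\gamma\in(0,1)$ one such cascade attains the exponent $1-\gamma$, and a single cascade permits consistency on all of $(0,1)$. In one regime the rate is found up to constants. No claim is made exactly at the threshold.

## 2 Modelling of Intermittent $1/f$ Processes

Index the coefficients by the nodes $v$ of a binary tree with root $\emptyset$. Write $|v|$ for the level, $v0$ and $v1$ for the children, and $u\le v$ when $u$ is $v$ or an ancestor of $v$. With $N=2^M$, the observations are

$$r_v=(\alpha\lambda^{|v|})^{1/2}e_v+\sigma z_v,\qquad |v|\le M,\qquad \lambda=2^{-\gamma}.\tag{1}$$

The $z_v$ are i.i.d. $\mathcal N(0,1)$ and independent of $\{e_v\}$, and $\theta=(\alpha,\gamma,\sigma)\in(0,\infty)^3$. This is the indexing of [15] with $N_0=2$ and one extra coarse coefficient.

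Call (1) a *Wornell model* if the $e_v$ are uncorrelated, have mean zero and variance one, and have a joint law not depending on $\theta$. Call it a *cascade model* if

$$e_v=\Pi_v^{1/2}\xi_v,\qquad \Pi_v=\prod_{\emptyset<u\le v}W_u,$$

where the $\xi_v$ are $\mathcal N(0,1)$, the $W_u$ are copies of a variable $W>0$, all are independent, and

$$\mathbf EW=1,\qquad \mathbf EW^q<\infty\ \ (q\in\mathbf R),\qquad D\triangleq\mathbf EW\log_2W\le1.\tag{2}$$

Every cascade model is a Wornell model, and $W\equiv1$ gives the model of [15]. Given the multipliers, the $r_v$ are independent $\mathcal N(0,\sigma^2+a_v)$, where $a_v=\alpha\lambda^{|v|}\Pi_v$. Cascades on wavelet trees are developed in [2, 17].

Accuracy will be measured over the neighbourhood

$$\Theta_M(\theta_0)=\{\theta:\ |\gamma-\gamma_0|\le1/M,\quad \alpha/\alpha_0,\ \sigma/\sigma_0\in[1/2,2]\}.$$

The local minimax risk is $\mathcal R_M(\theta_0)=\inf_{\widehat\gamma}\sup_{\Theta_M}\mathbf E(\widehat\gamma-\gamma)^2$. A sequence $\epsilon_M$ is an *error floor* for a class of estimators if, for some $c>0$ and all large $M$, every estimator in the class satisfies

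$$\sup_{\theta\in\Theta_M(\theta_0)}\mathbf P_\theta\{|\widehat\gamma-\gamma|\ge c\,\epsilon_M\}\ge1/4.$$

All lower bounds allow the estimator to know the law of $\{e_v\}$. Constants $c,C$ may depend on that law and on $\theta_0$, but not on $M$.

## 3 Estimation of $1/f$ Processes and Cascades

For Gaussian signals the limits are well understood. The continuous-time analogue of the case $W\equiv1$ is mixed fractional Brownian motion, with $\gamma=2H-1$. Cheridito [7] showed it to be equivalent to Brownian motion when $H>3/4$, that is, when $\gamma>1/2$. The boundary case is studied in [6]. Chong, Delerue and Mies [8] give minimax rates, and show that correlation between signal and noise removes the threshold. In the present paper signal and noise remain independent.

Estimation of cascade exponents from noiseless data is treated by Ossiander and Waymire [16] and by Bacry, Gloter, Hoffmann and Muzy [3]. The closest work with measurement noise appears to be that of Gamboa and Loubes [9], on lacunary wavelet series with independent coefficients. In a cascade, a group of coefficients can be informative even though each lies far below the noise. This is the source of the truncation in (3) below.

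Several tools are borrowed. The lower bounds use the second moment method, which is applied to detection on trees in [1], and Glaeser's inequality for nonnegative functions [10]. The estimators are of the classical instrumental variable type. Lemma E.2 is a quantitative form of a theorem of Biggins [4].

## 4 Limits Common to All Wornell Models

The estimator of [15, 19] uses the data only through the scale energies $E_m=\sum_{|v|=m}r_v^2$.

**Theorem 1** *In every Wornell model the following hold.*

*(a) If $\gamma_0<1$, then $N^{-(1-\gamma_0)/2}$ is an error floor for all estimators. If $\gamma_0>1$, no estimator of $\gamma$ is consistent throughout a neighbourhood of $\theta_0$.*

*(b) If $\gamma_0<1/2$, then $N^{-(1-2\gamma_0)/2}$ is an error floor for functions of $E_0,\dots,E_M$. If $\gamma_0>1/2$, no such function is consistent throughout a neighbourhood of $\theta_0$.*

**Proof.** See Appendix A. □□□

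The estimator of [15] therefore cannot achieve the range reported there, whatever the law of the coefficients. It remains to decide whether another estimator can.

## 5 Optimal Estimators for Cascade $1/f$ Processes

Define the convex functions

$$\Lambda(q)=\log_2\mathbf EW^q,\qquad \varphi(q)=1-q/2+\Lambda(q).$$

Let $q_*$ be the first positive zero of $\varphi$, with $q_*=\infty$ if there is none. Since $\Lambda'(1)=D\le1$, one has $\Lambda(q)\ge q-1$ on $[0,1]$. Also $\Lambda\ge0$ on $[1,\infty)$. Hence $q_*\ge2$, with equality only for $W\equiv1$. Put

$$\kappa(\gamma)=\inf_{0\le q\le q_*}\{1-\gamma q+\Lambda(q)\},\qquad 
\gamma_*=\max\Big\{\frac12,\ \inf_{q>0}\frac{1+\Lambda(q)}q\Big\}.\tag{3}$$

Taking $q=1$ shows that $\gamma_*\le1$. For $q\le q_*$, the expression minimised in $\kappa$ is at least $q(\gamma_*-\gamma)$, and at $q=0$ it equals one. So for $\gamma<\gamma_*$ the infimum is attained and positive. Being concave, $\kappa$ is continuous there.

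**Theorem 2** *Consider a cascade model.*

*(a) If $\gamma_0<\gamma_*$, then for some $C$ the sequence $N^{-\kappa(\gamma_0)/2}(\log N)^{-C}$ is an error floor for all estimators.*

*(b) If $\gamma_0>\gamma_*$, the laws of the infinite arrays $\{r_v\}$ and $\{\sigma_0z_v\}$ are equivalent. In particular, no estimator is consistent at two parameters having the same $\sigma$ and distinct exponents above $\gamma_*$.*

**Proof.** See Appendix B. □□□

A matching estimator uses one part of the data to locate the signal and another to measure its decay. Let $n=M-3$. Let $\overline r_i(x)$ be the average of $r_v^2$ over the $2^i$ descendants $i$ levels below $x$. For $|w|=n$ put

$$A'_w=\overline r_0(w0)-\overline r_1(w0),\qquad A_w=\overline r_0(w1)-\overline r_1(w1),\qquad B_w=\overline r_1(w1)-\overline r_2(w1),$$

$$s_w=\max\{r_v^2:\ v\le w,\ |v|\ge n-\sqrt n\}.$$

For an array $X$ on level $n$ and a node $u$ with $|u|\le n$, write

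$$X[u]=2^{-(n-|u|)/2}\sum_{w\ge u,\ |w|=n}X_w/s_w.\tag{4}$$

For $j\le n$ and $1\le K\le2^j$, let $S_{j,K}$ consist of the $K$ nodes of level $j$ with the largest $A'[u]$. Among these sets, let $\widehat S$ maximise $|S|^{-1/2}\sum_{u\in S}A[u]$. Finally, set

$$\widehat\lambda=\frac{\sum_{u\in\widehat S}B[u]}{\sum_{u\in\widehat S}A[u]}\ \text{ projected onto }[1/2,1],\qquad \widehat\gamma=-\log_2\widehat\lambda.\tag{5}$$

This takes $O(N\log N)$ operations and requires no knowledge of $\theta$ or of the law of $W$.

**Theorem 3** *In a cascade model with $\gamma_0<\gamma_*$, the estimator (5) is strongly consistent at $\theta_0$, and*

$$\sup_{\Theta_M(\theta_0)}\mathbf E(\widehat\gamma-\gamma)^2\le N^{-\kappa(\gamma_0)+o(1)}.$$

*Consequently $\mathcal R_M(\theta_0)=N^{-\kappa(\gamma_0)+o(1)}$.*

**Proof.** See Appendix C. □□□

These results show that the range and exponent in Theorem 1(a) are sharp.

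**Corollary 1** *For $0<\gamma<\gamma_*$ one has $\kappa(\gamma)\le1-\gamma$, with equality exactly when $\gamma=D$. For every $\gamma\in(0,1)$ equality holds for some cascade. Every number in $[1/2,1]$ is the threshold of some cascade.*

**Proof.** The convex function in (3) equals $1-\gamma$ at the interior point $q=1$, where its derivative is $D-\gamma$. For log-normal $W$,

$$\Lambda(q)=Dq(q-1),\qquad \gamma_*=\max\{1/2,\ 2\sqrt D-D\}.$$

The threshold covers $[1/2,1]$ as $D$ covers $[0,1]$, and it exceeds $D$ when $D<1$. □□□

To interpret (3), consider a node $u$ with $k$ levels below it. Its $2^k$ finest descendants have expected signal variance $a_u\lambda^k$, while averaging their squares reduces the noise to order $2^{-k/2}$. The node is thus visible directly when $a_u$ is large, and visible by pooling when $a_u(\sqrt2\lambda)^k$ is large. The proofs identify $N^\kappa$ with the number of visible nodes. When pooling dominates, the factors $N^{o(1)}$ can be removed for errors in probability.

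**Theorem 4** *In a cascade model, suppose that $q_*<\infty$ and $\Lambda'(q_*)<\gamma_0<1/2$, so that $\kappa(\gamma_0)=q_*(1/2-\gamma_0)$. Then $N^{-\kappa(\gamma_0)/2}$ is an error floor for all estimators.*

*Moreover, there is an estimator $\widetilde\gamma$ for which $N^{\kappa(\gamma_0)/2}(\widetilde\gamma-\gamma)$ is bounded in probability, uniformly on $\Theta_M(\theta_0)$. It uses one tuning constant, which need only exceed a bound depending on $\theta_0$ and the law of $W$.*

**Proof.** See Appendix D. □□□

For example, a log-normal multiplier with $D=1/12$ has $q_*=3$. For $5/12<\gamma<1/2$, the optimal squared error then has order $N^{-3(1/2-\gamma)}$ in probability. Independent Gaussian coefficients with the same covariance allow only $N^{-2(1/2-\gamma)}$.

## 6 Conclusion

The range $(0,1)$ and exponent $1-\gamma$ reported in [15] are the best possible over Wornell models, although the scale energies cannot achieve them. For cascades satisfying (2), the threshold and optimal exponent are given by (3), and so are not determined by the spectrum. The behaviour at $\gamma=\gamma_*$, and the subpolynomial factors outside the regime of Theorem 4, have not been settled here.

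## Appendix A Proof of the Universal Bounds

All error floors use the following standard fact. If two laws are within total variation (TV) distance $1/2$, then under one of them any estimator errs by at least half the parameter gap with probability at least $1/4$.

Let $f_m=\alpha_0\lambda_0^m$, and let $f'_m$ be the level variances for another parameter with the same $\sigma$. Given $\{e_v\}$, the two laws are Gaussian shifts of each other. Convexity of TV and $\mathbf Ee_v^2=1$ give

$$\mathrm{TV}\le\sigma^{-1}\Big\{\sum_m2^m\big(\sqrt{f_m}-\sqrt{f_m'}\big)^2\Big\}^{1/2}.\tag{A.1}$$

Given $\{e_v\}$, the variables $E_m/\sigma^2$ are independent and noncentral $\chi^2$, with $2^m$ degrees of freedom and noncentrality $\Delta=f_m\sigma^{-2}\sum_{|v|=m}e_v^2$. Such a variable is $\chi^2_{2^m+2J}$, with $J$ Poisson of mean $\Delta/2$.

The density ratio of $\chi^2_{k+2}$ to $\chi_k^2$ is $x/k$, so their TV distance is at most $k^{-1/2}$. Monotone coupling of the Poisson variables bounds the conditional distance at level $m$ by $2^{-m/2}|\Delta-\Delta'|$. The laws of the energies therefore satisfy

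$$\mathrm{TV}\le\sigma^{-2}\sum_m2^{m/2}|f_m-f'_m|.\tag{A.2}$$

Take $f'_m=f_m2^{t(M-m)}$ with $0<t\le1/M$. This parameter lies in $\Theta_M$, has exponent $\gamma_0+t$, and satisfies $|f'_m/f_m-1|\le t(M-m)$. Then (A.1) is at most $CtN^{(1-\gamma_0)/2}$ for $\gamma_0<1$, and (A.2) is at most $CtN^{1/2-\gamma_0}$ for $\gamma_0<1/2$. Both floors follow.

Now take $f'_m=f_m2^{-tm}$, so that $|f'_m/f_m-1|\le tm$. Then (A.1) for $\gamma_0>1$, and (A.2) for $\gamma_0>1/2$, are at most $Ct$ uniformly in $M$. A small fixed $t$ excludes consistency. □□□

## Appendix B Proof of the Cascade Lower Bounds

Rescale so that $\sigma_0=1$, and let $a_v$, $\lambda$ and $\kappa$ refer to $\theta_0$. Put

$$k_v=M-|v|,\qquad \rho=\max(1,\sqrt2\lambda),\qquad b_v=a_v\rho^{k_v}.$$

From parent to child, $b$ is multiplied by a copy of $V=\lambda W/\rho$, and $\mathbf EV\le2^{-1/2}$. For $h\ge0$ define

$$a_v(t)=a_v2^{thk_v},\qquad \beta_k=(4^h/\rho)^{2k}.$$

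Real $t$ corresponds to the parameter $(\alpha_02^{thM},\gamma_0+th,1)$. For complex $|t|\le2$ one has $|a_v(t)|\le\beta_{k_v}^{1/2}b_v$.

Suppose that $h$ and $\delta\le1/17$ are chosen so that one case of Lemma E.1 applies. In particular $\beta_k\le16$ for $k\le M$.

### B.1 Side information

Let $G_u$ be the event that $b_v\le\delta$ for all $v\ge u$ with $|v|\le M$. Let $\mathcal T$ be the set of $u$ for which $G_u$ fails. This set is closed under taking ancestors. Let $\partial\mathcal T$ be the set of minimal nodes of level at most $M$ outside it.

Reveal $\mathcal T$ and the values $b_v$ on $\mathcal T\cup\partial\mathcal T$. These are fixed functions of the multipliers, so their law does not depend on $t$.

For a fixed ancestor-closed set $T$, the event $\{\mathcal T=T\}$ says that $b_v>\delta$ at each node of $T$ with no child in $T$, and that $G_u$ holds for each $u\in\partial T$. Given the side information, the data therefore split into independent pieces:

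- one $\mathcal N(0,1+a_v(t))$ variable for each $v\in\mathcal T$;
- for each $u\in\partial\mathcal T$, the observations of a cascade started from $b_u$ and conditioned on $G_u$.

Put $p_u=\mathbf P(G_u\mid b_u)$. For $u\ne\emptyset$ one has $\{u\in\partial\mathcal T\}=G_u\cap J_u$, where $J_u$ is the event that the parent has $b>\delta$ or the sibling is in $\mathcal T$. This event involves no multiplier strictly below $u$, and it implies that the parent is in $\mathcal T$. Integrating out the multipliers below $u$ cancels $1/p_u$, and so

$$\mathbf E\sum_{u\in\partial\mathcal T}p_u^{-1}\le1+2\mathbf E|\mathcal T|.\tag{B.1}$$

### B.2 Information in a hidden subtree

Let $Q$ be the law of pure noise, and let

$$\ell(a,y)=(1+a)^{-1/2}\exp\frac{ay^2}{2(1+a)}.$$

The piece at $u\in\partial\mathcal T$ has $Q$-density $L(t)/p_u$, where

$$L(t)=\mathbf E\Big\{1_{G_u}\prod_{v\ge u}\ell(a_v(t),r_v)\ \Big|\ b_u\Big\}$$

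and the expectation is over the multipliers only. On $G_u$ one has $|a_v(t)|\le4/17$ for $|t|\le2$. Hence $L$ is holomorphic near that disc, and positive on its real diameter.

For complex $|a|,|a'|\le1/4$, an absolutely convergent Gaussian integral gives

$$\mathbf E_Q\,\ell(a,r_v)\ell(a',r_v)=(1-aa')^{-1/2},$$

whose modulus is at most $e^{|aa'|}$. Let primes denote an independent cascade below $u$. Then

$$\mathbf E_Q|L(t)|^2\le\mathbf E\Big\{1_{G_u}1_{G'_u}\exp\sum_{v\ge u}\beta_{k_v}b_vb_v'\ \Big|\ b_u=b_u'\Big\}.$$

Conditioning on the children shows that the right side is the quantity $F_{k_u}(b_u,b_u)$ of Lemma E.1. It is therefore at most 2.

Glaeser's argument now converts this into a bound on Fisher information. Let $R$ be the mean of $|L|$ on the circle $|t|=2$, so that $\mathbf E_QR\le\sqrt2$. Cauchy's formula gives $L\le2R$ and $|L''|\le4R$ on $[-1,1]$. For real $|t|\le1/2$ and $0<x\le1/2$, positivity and Taylor's theorem give

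$$0\le L(t)-x|L'(t)|+2Rx^2.$$

Choosing $x=\sqrt{L(t)/(8R)}$ yields $L'(t)^2/L(t)\le13R$. The Fisher information of this piece about $t$ is thus at most $19/p_u$.

### B.3 Proof of Theorem 2(a)

A node $v\in\mathcal T$ has Fisher information at most $h^2k_v^2\min(1,a_v(t))$. For each piece, the squared Hellinger distance $\int(\sqrt{p_t}-\sqrt{p_0})^2$ is at most $t^2/4$ times its largest information on $[0,t]$. Squared Hellinger distance is subadditive over products and bounds $\mathrm{TV}^2$. With (B.1), it follows for $0\le t\le1/2$ that

$$\mathrm{TV}^2\le Ct^2\,\mathbf E\Big\{1+|\mathcal T|+\sum_{v\in\mathcal T}h^2k_v^2\min(1,\beta_{k_v}^{1/2}b_v)\Big\}.\tag{B.2}$$

Choose $h=1/M$ and $\delta=1/(17(M+1))$, which is case (i) of Lemma E.1. Each term of the sum in (B.2) is then at most one.

Let $q$ attain the infimum defining $\kappa$. Since $\kappa>0$ and $\kappa=\varphi(q)+q(1/2-\gamma_0)$ with $\varphi(q)\ge0$, one has $\rho^q\le2^\kappa$. Consequently

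$$\sum_{|v|=j}\mathbf Eb_v^q=\alpha_0^q\rho^{q(M-j)}2^{j\kappa}\le\alpha_0^qN^\kappa.$$

By Markov's inequality,

$$\mathbf E|\mathcal T|\le(M+1)\sum_v\mathbf P(b_v>\delta)\le CM^{q+2}N^\kappa.$$

Taking $t=cM^{-1-q/2}N^{-\kappa/2}$ makes $\mathrm{TV}\le1/2$. Both parameters lie in $\Theta_M$, and their exponents differ by $t/M$. □□□

### B.4 Proof of Theorem 2(b)

Here $\rho=1$, $b_v=a_v$ and $\mathbf EV<2^{-1/2}$. Take $h=0$, and take $\delta$ as in case (ii) of Lemma E.1. Define $G_u$ and $\mathcal T$ on the infinite tree.

Since $\gamma_0>\gamma_*$, some $q>0$ has $2\lambda^q\mathbf EW^q<1$. Then $\sum_va_v^q<\infty$ almost surely, so $\mathcal T$ is finite.

For $u\in\partial\mathcal T$, the $Q$-densities of the first $k$ levels of its piece form a martingale in $k$. By the calculation in B.2, their second moments are at most $2/p_u^2$. Each of the finitely many pieces is therefore absolutely continuous. Averaging over the side information shows that the data law $P$ satisfies $P\ll Q$.

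Given the multipliers, the first $m$ levels have a positive density and are independent of the rest. So $P$ is equivalent to $Q_{\le m}\otimes P_{>m}$ for each $m$. It follows that $\{dP/dQ>0\}$ is a tail event up to $Q$-null sets. By Kolmogorov's zero–one law it has $Q$-probability one. □□□

## Appendix C Proof of Mean Square Convergence

Let $\mathcal G$ be generated by all variables at levels up to $n$, and put $\mu_w=\lambda(1-\lambda)a_w$. Given $\mathcal G$, the variables $A'_w$ and the pairs $(A_w,B_w)$ are all independent. Since $\mathbf E\{\overline r_i(w1)\mid\mathcal G\}=\sigma^2+\lambda^{i+1}a_w$,

$$\mathbf E\{A_w'\mid\mathcal G\}=\mathbf E\{A_w\mid\mathcal G\}=\mu_w,\qquad \mathbf E\{B_w\mid\mathcal G\}=\lambda\mu_w.\tag{C.1}$$

By (2), their conditional $L^p$ norms are at most $C_p(1+a_w)$.

Say that an event holds *overwhelmingly* if its complement has probability $O(N^{-p})$ for every $p$, uniformly on $\Theta_M$. Union bounds over polynomially many indices preserve this property when the bounds are uniform in the index.

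**Step 1: normalisation.** For each $\varepsilon>0$, overwhelmingly

$$N^{-\varepsilon}\le s_w/(1+a_w)\le N^\varepsilon\quad\text{for all }w.\tag{C.2}$$

Indeed, a product of $O(\sqrt n)$ multipliers has every fixed real moment equal to $N^{o(1)}$. So overwhelmingly $a_v/a_w\in[N^{-\varepsilon/3},N^{\varepsilon/3}]$ for all the ancestors $v$ used in $s_w$.

The ratios $r_v^2/(\sigma^2+a_v)$ are i.i.d. $\chi_1^2$. Their maximum over these ancestors is overwhelmingly below $N^{\varepsilon/3}$, and it is below $N^{-\varepsilon/3}$ with probability at most $N^{-\varepsilon\sqrt n/6}$. This proves (C.2).

**Step 2: fluctuations.** For each $\varepsilon>0$, overwhelmingly

$$|A'[u]-\mu[u]|,\quad |A[u]-\mu[u]|,\quad |S|^{-1/2}\Big|\sum_{u\in S}(B[u]-\lambda A[u])\Big|\ \le\ N^\varepsilon\tag{C.3}$$

for all $u$ and all $S=S_{j,K}$.

To see this, condition on $\mathcal G$. For the third quantity, condition also on $\{A'_w\}$, which fixes $S$. By (C.1), each quantity is then the modulus of a sum of independent centred variables whose weights have unit Euclidean norm. On the event (C.2) with $\varepsilon/2$, these variables have $L^p$ norms at most $C_pN^{\varepsilon/2}$. The Marcinkiewicz–Zygmund inequality gives a bound of the same form for the sum. Markov's inequality and a union bound over $O(N)$ choices give (C.3).

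**Step 3: many nodes are visible.** Define

$$d(x)=\inf_{q\ge0}\{1-qx+\Lambda(q)\}.$$

Fix $t\in(0,1)$ and $x,y$ with $d(x),d(y)>0$, and let $j=\lfloor tn\rfloor$. Apply Lemma E.2 with $x$ to the first $j$ levels, and with $y$ to each subtree between levels $j$ and $n$.

On $\Theta_M$ one has $a_w\ge cN^{-\gamma_0}\Pi_w$, so (C.2) gives $\mu_w/s_w\ge cN^{-\varepsilon}\min(1,N^{-\gamma_0}\Pi_w)$. Since $\varepsilon$ is arbitrary, it follows that for each $\varepsilon>0$, overwhelmingly, at least $N^{td(x)-\varepsilon}$ nodes of level $j$ satisfy $\mu[u]\ge N^{g-\varepsilon}$, where

$$g=(1-t)\big(d(y)-\tfrac12\big)+\min\{0,\ tx+(1-t)y-\gamma_0\}.$$

The parameters can be chosen with $g>0$ and $td(x)$ arbitrarily close to $\kappa(\gamma_0)$, as follows.

*Case 1: $q_*=\infty$ or $\gamma_0<\Lambda'(q_*)$.* Here $d=\kappa$ near $\gamma_0$. Take $y=\Lambda'(0)$, so that $d(y)=1$. Take $x$ slightly above $\gamma_0$, and then $t$ so close to one that $tx+(1-t)y>\gamma_0$. This gives $g=(1-t)/2$.

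*Case 2: $q_*<\infty$ and $\Lambda'(q_*)\le\gamma_0$.* Here $\gamma_0<\gamma_*=1/2$. Take $x=\Lambda'(q_*)$ and $y=\Lambda'(1)\le x$. Then

$$d(x)=q_*(\tfrac12-x),\qquad d(y)=1-y,\qquad g=\tfrac12-\gamma_0-t(\tfrac12-x).$$

As $t$ increases to $(1/2-\gamma_0)/(1/2-x)\le1$, the value $g$ stays positive and $td(x)$ tends to $q_*(1/2-\gamma_0)=\kappa(\gamma_0)$.

**Step 4: the error.** Fix $0<\eta<\kappa(\gamma_0)$ and put $K=\lceil N^{\kappa(\gamma_0)-\eta}\rceil$. By Step 3 there are $\varepsilon>0$ and a level $j$ at which, overwhelmingly, at least $K$ nodes have $\mu[u]\ge4N^\varepsilon$.

By (C.3), every $u\in S_{j,K}$ then has $A'[u]\ge3N^\varepsilon$, and hence $A[u]\ge N^\varepsilon$. The choice of $\widehat S$ gives

$$|\widehat S|^{-1/2}\sum_{u\in\widehat S}A[u]\ge K^{1/2}N^\varepsilon.$$

The last bound in (C.3) now shows that $|\widehat\lambda-\lambda|\le K^{-1/2}$ overwhelmingly.

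Since $\widehat\gamma$ is bounded and $\eta$ is arbitrary, the mean-square bound follows. The Borel–Cantelli lemma gives strong consistency, and Theorem 2(a) gives the matching lower bound on $\mathcal R_M$. □□□

## Appendix D Proof of the Exact Rate

Write $q=q_*$ and $\kappa=\kappa(\gamma_0)$. Define $b_v$ as in Appendix B, at $\theta_0$ for the lower bound and at the true $\theta\in\Theta_M$ for the upper bound. In both cases $V=W/\sqrt2$, $2\mathbf EV^p=2^{\varphi(p)}$, and $b_\emptyset^q$ is of exact order $N^\kappa$.

Since $\varphi'(q)<0$, some $q'>q$ has $\varphi(q')<0$. Convexity with $\varphi(1)=1/2$ and $\varphi(q)=0$ gives $\varphi(2)<1/2$. Thus

$$\eta\triangleq\mathbf EV^2<2^{-1/2}.$$

Under $\mathbf P^*$, let $b_0=b_\emptyset,b_1,\dots$ be a multiplicative walk whose steps have the law of $V$ weighted by $2V^q$. For nonnegative $f$,

$$\mathbf E\sum_{|v|=j}b_v^q\,f\big((b_u)_{u\le v}\big)=b_\emptyset^q\,\mathbf E^*f(b_0,\dots,b_j).\tag{D.1}$$

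The walk $\log_2b_j$ has drift $\varphi'(q)<0$. It is transient, so its expected number of visits to a unit interval is bounded uniformly over intervals. Summing over unit intervals gives

$$\sum_v\mathbf E\min(1,b_v^{q'})\le CN^\kappa,\qquad \mathbf E^*\sum_jb_j^{-1}1_{\{b_j>K\}}\le C/K.\tag{D.2}$$

### D.1 Lower bound

Fix $h$ with $1<4^h<\rho$. Then $\beta_k$ decays geometrically, and case (iii) of Lemma E.1 applies with a constant $\delta$.

Markov's inequality with power $q'$, summed over descendants, gives $\mathbf P(v\in\mathcal T\mid b_v)\le C\min(1,b_v^{q'})$. Hence $\mathbf E|\mathcal T|\le CN^\kappa$ by (D.2).

Since $b\min(1,b^{q'})\le b^q$, the sum in (B.2) has expectation at most $Cb_\emptyset^q\sum_kk^2\beta_k^{1/2}\le CN^\kappa$. Taking $t=cN^{-\kappa/2}$ gives the floor, the alternative being in $\Theta_M$ for large $M$.

### D.2 Upper bound

Use (4) with every $s_w$ replaced by one, and let $\bar v$ denote the sibling of $v$. Fix a threshold $\tau$. Call a node $u$ with $|u|\le n$ *active* if $A'[\bar v]\ge\tau$ for all $\emptyset<v\le u$. Define $\widetilde\gamma$ by (5), with the sums taken over all active nodes.

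The sibling subtrees along a path are disjoint. The tests for $u$ are therefore independent given the multipliers on that path, and they involve nothing in the subtree of $u$.

**The tests.** With $k=n-|u|$, write $A'[u]=\mu[u]+\zeta_u$. Then

$$\mu[u]=c_0b_uY_u,\qquad Y_u=2^{-k}\sum_{w\ge u,\ |w|=n}\Pi_w/\Pi_u,\qquad \mathbf E\{\zeta_u^2\mid b_u\}\le C(1+b_u^2\eta^k),$$

where $c_0=\lambda(1-\lambda)\rho^{-3}$. The last bound uses $\mathbf E\{a_w^2\mid b_u\}\le b_u^2\eta^k$.

Two classical facts are needed about a binary cascade with positive mean-one multiplier $U$ satisfying $\mathbf EU\log_2U<1$. Its normalised total mass converges almost surely and in $L^1$ to a positive limit [11]. If $U$ has moments of all real orders, this limit has all negative moments [14]; see also [3, §2.1] and [13].

Here $D\le\Lambda'(q)<1/2$, so these facts and Jensen's inequality bound $\mathbf EY_u^{-2}$ uniformly. If the parent of $u$ has value $b$, then conditionally on $b$,

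$$\mathbf E|A'[u]|\le C_1(1+b),\qquad 
\mathbf P(A'[u]<\tau)\le\mathbf E\frac{\tau+|\zeta_u|}{c_0b_uY_u}\le C(b^{-1}+\eta^{k/2}).\tag{D.3}$$

The last step uses Cauchy–Schwarz and $\mathbf EV^{-1}<\infty$. Fix any $\tau\ge8C_1$. A test with $b\le1$ then passes with probability at most $1/4$.

**The fluctuations.** For large $M$ one has $b_\emptyset>1$. Assign each $u$ to the last node $v\le u$ with $b_v>1$. If $u$ lies $l\ge1$ levels below $v$, it is active with conditional probability at most $4^{1-l}$. By (D.2), the expected number of active nodes is at most

$$5\sum_v\mathbf P(b_v>1)\le CN^\kappa.$$

Consider the sums of $B[u]-\lambda A[u]$ and of $A[u]-\mu[u]$ over active $u$. In each, a node $w$ of level $n$ has weight

$$g_w=\sum_{u\le w,\ u\text{ active}}2^{-(n-|u|)/2},\qquad\text{and}\qquad g_w^2\le C\sum_{u\le w,\ u\text{ active}}2^{-(n-|u|)}.$$

Condition on $\mathcal G$ and $\{A'_w\}$, and use (C.1). Each sum has second moment at most

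$$C\,\mathbf E\sum_wg_w^2(1+a_w^2)\le C\sum_u\mathbf E\big\{1_{\{u\text{ active}\}}(1+b_u^2\eta^{n-|u|})\big\}\le CN^\kappa.$$

The final inequality uses $b^2\le1+b^q$ and $\sum_{|u|=j}\mathbf Eb_u^q=b_\emptyset^q$. Both sums are therefore $O_P(N^{\kappa/2})$.

**The denominator.** It remains to show that $\sum_{u\text{ active}}\mu[u]$ is at least a constant multiple of $N^\kappa$ with probability arbitrarily close to one.

Fix $\varepsilon>0$ and $K=\varepsilon^{-3}$. By hypothesis one can choose $t_1$ with $(1/2-\gamma_0)/|\varphi'(q)|<t_1<1$. Put $j_1=\lfloor t_1n\rfloor$. Let $\mathcal L$ consist of the first node on each ray at which $b_u\le K$ or $|u|=j_1$. Give $u$ the weight $(b_u/b_\emptyset)^q$.

The total weight $Z_j$ of level $j$ is the cascade mass for $U=2V^q$, and $\mathbf EU\log_2U=1+q\varphi'(q)<1$. So $Z_j\to Z>0$ almost surely. The weight of $\mathcal L$ is the conditional expectation of $Z_{j_1}$ given the multipliers down to $\mathcal L$. By the conditional Markov inequality, it exceeds $\varepsilon^2$ except with probability at most $\mathbf P(Z_{j_1}\le\varepsilon)+\varepsilon$.

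Call $u\in\mathcal L$ *good* if $b_u\le K$, $u$ is active, and $\mu[u]\ge1$. By (D.1), the expected weight of the nodes failing each condition is bounded as follows.

- The walk fails to reach $K$ by time $j_1$ with probability $o(1)$, by the law of large numbers.
- All strict ancestors of $u$ have $b>K$. By (D.3) and (D.2), inactive nodes contribute at most $C/K+o(1)$.
- One has $\mathbf P(\mu[u]<1\mid b_u)\le C/b_u$. The reciprocal of the stopped walk is at most $\sum_jb_{j+1}^{-1}1_{\{b_j>K\}}$. By (D.2) and $\mathbf E^*V^{-1}<\infty$, these nodes contribute at most $C/K$.

Outside an event of probability at most $\mathbf P(Z\le\varepsilon)+C\varepsilon+o(1)$, the good nodes therefore have total weight at least $\varepsilon^2/2$. There are then at least $\varepsilon^2b_\emptyset^q/(2K^q)$ of them.

Each good node contributes at least one, and every $\mu[u]$ is nonnegative. As $\varepsilon$ is arbitrary, $\widetilde\gamma-\gamma=O_P(N^{-\kappa/2})$. All the bounds used are uniform on $\Theta_M$. □□□

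## Appendix E Lemmata Used in the Proofs

**Lemma E.1** *Let $V,V'$ be positive and i.i.d., with $m_1=2(\mathbf EV)^2\le1$ and $m_2=2(\mathbf EV^2)^2<\infty$. For $\beta_k\ge0$, define $F_{-1}=1$ and*

$$F_k(b,b')=1_{\{b,b'\le\delta\}}\,e^{\beta_kbb'}\{\mathbf EF_{k-1}(bV,b'V')\}^2.$$

*Then $F_k\le2$ in each of the following cases:*

*(i) $k\le M$, $\beta_0,\dots,\beta_M\le16$ and $\delta=1/(17(M+1))$;*

*(ii) all $\beta_k\le1$, $m_1<1$, and $\delta$ is a small enough constant;*

*(iii) all $\beta_k\le1$, $\sum_k\beta_k<\infty$, $m_2<1$, and $\delta$ is a small enough constant.*

**Proof.** Put $x=bb'$. It will be shown by induction that $F_k\le1+C_kx+C'x^2$. Only $x\le\delta^2$ needs attention. The inductive hypothesis gives $F_k\le e^y$, where

$$y=(\beta_k+m_1C_{k-1})x+m_2C'x^2,$$

and $e^y\le1+y+y^2$ for $0\le y\le1$.

In case (i), take $C'=0$ and $C_k=17(k+1)$. Then $y\le(C_k-1)x$ and $y^2\le x$.

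In case (ii), take $C'=0$, $C_k=2/(1-m_1)$ and $\delta\le1/C_k$. The same two inequalities hold.

In case (iii), take $C_k=\sum_{i\le k}\beta_i$ and $C'=(C_\infty+1)^2/(1-m_2)$, and require $(C_\infty+C'+1)\delta^2\le1$. Then $y\le C_kx+m_2C'x^2\le(C_\infty+1)x$, so $y^2\le(1-m_2)C'x^2$.

In each case $y\le1$, the induction closes, and the resulting bound is at most 2 for $x\le\delta^2$. □□□

**Lemma E.2** *Suppose $d(x)>0$ and $\varepsilon>0$. For every $p$, with probability $1-O(2^{-pj})$, at least $2^{(d(x)-\varepsilon)j}$ nodes of level $j$ satisfy $\Pi_v\ge2^{(x-\varepsilon)j}$.*

**Proof.** Let $\mathfrak m_l$ be the expected number of nodes of level $l$ with $\Pi_v\ge2^{xl}$. Chernoff's theorem [5] states that $l^{-1}\log_2\mathfrak m_l\to d(x)$. Fix $l$ with $\mathfrak m_l>\max(1,2^{(d(x)-\varepsilon/2)l})$.

Starting from any node, retain the descendants $l$ levels below it whose multiplier product over those levels is at least $2^{xl}$, and repeat. This is a supercritical Galton–Watson process with bounded offspring. Its $i$th generation has second moment at most $C\mathfrak m_l^{2i}$. By the Paley–Zygmund inequality, that generation has at least $\mathfrak m_l^i/2$ members with probability at least some $c>0$.

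Start such a process at every node of a level $j_0\in[\sqrt j,\sqrt j+l)$ with $j_0\equiv j\pmod l$. The probability that all of them fall short at level $j$ is at most $(1-c)^{2^{j_0}}$.

By the negative moments in (2) and a union bound, all products at level $j_0$ exceed $2^{-\varepsilon j/2}$, except with probability $O(2^{-pj})$ for every $p$. Since $j_0=o(j)$, any one successful process supplies the required nodes. □□□
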